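# THE ODD NUMBER OF A CONTRACTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ be a contraction of a convex polytope in $\mathbb R^n$, with constant $1-\delta$ in the $\ell_p$ norm, and let $f$ be its piecewise linear interpolant on a uniform triangulation. Although $g$ has one fixed point, a nondegenerate $f$ can have many. It is shown that their number is $O(\delta^{-\alpha})$ for an explicit exponent $\alpha$, with an arbitrarily small loss in the exponent when $2<p<\infty$. For $p=1,2,\infty$ the exponents are $n-1$, $(n-1)/2$ and $\lfloor n/2\rfloor$. The order $\delta^{-\alpha}$ is attained on every sufficiently fine uniform triangulation, provided that its edges are oblique or that $p=2$. For Euclidean contractions, the worst-case number of simplices of Kuhn's triangulation visited by Eaves's algorithm is also found, up to a constant factor.

## 1. Introduction

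Let $C\subset\mathbb R^n$, $n\ge2$, be a convex polytope with interior, let $T$ be a triangulation of $C$, and let $f:C\to C$ be affine on each simplex of $T$. Call $f$ *nondegenerate* if all its fixed points are interior to $n$-simplices. Eaves [3] proved that their number is then odd, and he computed approximate fixed points of a continuous map $g$ by replacing $g$ with such an $f$.

Suppose that $f$ is the *interpolant* of $g$, meaning that the two agree at the vertices, and that $g$ is a contraction. Which odd numbers can occur?

Fix a norm $|\cdot|$ and a number $\kappa>0$, and let $h$ be the largest diameter of a simplex of $T$.

- $T$ is *uniform* if every $n$-simplex has volume at least $\kappa h^n$.
- $T$ is *oblique* if each of the functions $x_i$ and $x_i-x_j$ ($i\ne j$) changes by at least $\kappa h$ along every edge.

Kuhn's triangulations [9] of a generically rotated cube have both properties, with one $\kappa$ for all grid sizes.

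Let $0<\delta<1$ and $L=1-\delta$. Write $N(T,\delta)$ for the largest number of fixed points of a nondegenerate interpolant of an $L$-Lipschitz map $g:C\to C$. Put $m=\lfloor n/2\rfloor$ and

$$
\alpha(p)=\begin{cases}
(n-1)/p, & 1\le p\le 2,\\
1/2+(n-2)/p, & 2\le p\le 4,\\
m/2+(n-2m)/p, & 4\le p<\infty,\\
m, & p=\infty .
\end{cases}
$$

The letter $c$ denotes positive constants depending only on $C$, the norm, $\kappa$, and the number $\sigma$ where it occurs.

**Theorem 1:** *Let $T$ be uniform.*

*(a) For the $\ell_p$ norm with $1\le p\le2$ or $p=\infty$, we have $N(T,\delta)\le c\,\delta^{-\alpha(p)}$. For $2<p<\infty$ and every $\sigma>0$, we have $N(T,\delta)\le c\,\delta^{-\alpha(p)-\sigma}$. For an arbitrary norm, $N(T,\delta)\le c\,\delta^{-(n-1)}$.*

*(b) For the $\ell_p$ norm, if $h\le\delta$, and if $p=2$ or $T$ is oblique, then $N(T,\delta)\ge c\,\delta^{-\alpha(p)}$.*

*(c) Every odd number from $1$ to $N(T,\delta)$ occurs.*

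Thus no norm has a larger exponent than $\ell_1$. In the Euclidean case no choice of a fine uniform mesh removes the extra fixed points. The exponent has a corner at $p=2$, another at $p=4$ when $n\ge4$, and a jump at $p=\infty$. Section 4 gives a sharp bound of the same kind for the algorithm of [3].

Earlier analyses of simplicial methods, such as [10] and [11], estimate how close a computed point is to being a true fixed point. For a contraction, the elementary estimate of this type (Lemma 1) gives $N=O(\delta^{-n})$, and $O(\delta^{-n/2})$ in the Euclidean case. We know of no better earlier bound and of no earlier lower bound. The improvement here comes from comparing the fixed points of $f$ with one another.

Our basic inequality is the accretivity of $I-g$ in the sense of [8]. Related constraints are used in [2] and [6] to locate the true fixed point. The examples perturb averaging projections, which are the model contractive projections of $\ell_p$ [1]. A planar $\ell_1$ shear of the form we use appears, for another purpose, in [12].

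## 2. Label Principle

Label each vertex $s$ with the vector $u(s)=s-g(s)$. Call an $n$-simplex *complete* if $0$ is interior to the convex hull of its labels. A complete simplex contains exactly one fixed point of $f$. If $f$ is nondegenerate, every fixed point arises in this way, since a line of fixed points in a simplex would reach its boundary. So we count complete simplices.

A linear functional $\varphi$ *norms* $z$ if it has dual norm $1$ and $\varphi(z)=|z|$. Since $\varphi(g(s)-g(s'))\le L|s-s'|$, we have

$$
\varphi\big(u(s)-u(s')\big)\ \ge\ \delta|s-s'|\qquad\text{whenever $\varphi$ norms $s-s'$.}\tag{1}
$$

For a point $x$ of a simplex, $E$ denotes the average over the vertices $s$, weighted by the barycentric coordinates of $x$. Thus $Es=x$ and $Eg(s)=f(x)$, and $Eu(s)=0$ at a fixed point. For two points $x,x'$ we average over $s$ and $s'$ independently.

## 3. The Theorem and Proof

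### Upper bounds for arbitrary norms, for $p\le2$, and for $p=\infty$

**Lemma 1:** *Let $x^*$ be the fixed point of $g$. Every fixed point $x$ of $f$ satisfies $|x-x^*|\le h/\delta$. In $\ell_p$ with $1\le p\le2$, it satisfies $|x-x^*|\le 2h\delta^{-1/p}$.*

*Proof.* We have $|x-x^*|\le L\,E|s-x^*|\le L(|x-x^*|+h)$, which gives the first bound and the case $p=1$. For $1<p\le2$, apply

$$|a+b|^p\le|a|^p+p\,\mathrm{sgn}(a)|a|^{p-1}b+2|b|^p$$

to each coordinate of $(x-x^*)+(s-x)$. The linear terms average to zero, so

$$|x-x^*|^p\le L\,E|s-x^*|^p\le L(|x-x^*|^p+2h^p).\qquad\blacksquare$$

**Lemma 2:** *For any norm, the complete simplices lying in a ball of radius $\rho$ have total volume at most $c\,h\rho^{n-1}$.*

*Proof.* The norm is differentiable almost everywhere. Its gradients span the dual space, for otherwise it would be invariant under some translation. Choose unit vectors $z_1,\dots,z_n$ at which the gradients $\varphi_1,\dots,\varphi_n$ exist and form a basis. Choose $a>0$ with $\max_i|\varphi_i(v)|\ge a|v|$ for all $v$.

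Only $\varphi_i$ norms $z_i$. By compactness there is $\eta\in(0,1)$ such that any functional norming a point within $\eta$ of $z_i$ is at distance less than $a/n$ from $\varphi_i$.

In a complete simplex, $\sum\lambda_su(s)=0$ with all $\lambda_s>0$. Let $v$ be the longest term of this sum, and choose $i$ with $|\varphi_i(v)|\ge a|v|$. On some other term, $\varphi_i$ has the opposite sign and absolute value at least $a|v|/n$. Hence there are vertices $s^+$ and $s^-$ with

$$\pm\varphi_i(u(s^\pm))\ge (a/n)\,|u(s^\pm)|>0 .$$

Assign the simplex the type $i$.

Suppose that $x\in S$ and $x'\in S'$, where both simplices have type $i$, and that $x-x'=tz_i$ with $t>2h/\eta$. Let $s$ be the vertex $s^-$ of $S$, and let $s'$ be the vertex $s^+$ of $S'$. Then $(s-s')/t$ is within $\eta$ of $z_i$. A functional $\varphi$ norming $s-s'$ therefore has $\varphi(u(s))<0<\varphi(u(s'))$, contrary to (1).

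So each line parallel to $z_i$ meets the simplices of type $i$ in a set of length at most $2h/\eta$. Fubini's theorem finishes the proof. $\blacksquare$

**Lemma 3:** *In $\ell_\infty$, the complete simplices lying in a ball of radius $\rho$ have total volume at most $c\,h^{n-m}\rho^{m}$.*

*Proof.* Let $U$ be their union, assumed nonempty, and let $x^0$ be the center of the ball. Write $|z|_{(i)}=\max_{j\ne i}|z_j|$ and define

$$F_i(x)=\min\{\,s_i+|x-s|_{(i)}:\ s\text{ a vertex of }T,\ u_i(s)>0\,\}.$$

The map $F=(F_1,\dots,F_n)$ is nonexpansive, and $F_i$ does not depend on $x_i$.

Let $x$ lie in a complete simplex. This simplex has a vertex with $u_i>0$, so $F_i(x)\le x_i+2h$. It also has a vertex $s'$ with $u_i(s')<0$. For any vertex $s$ with $u_i(s)>0$ we have $s'_i-s_i<|s'-s|_{(i)}$. Otherwise the $i$th coordinate would norm $s'-s$ and violate (1). It follows that $F_i(x)\ge x_i-2h$. Thus $|x-F(x)|\le2h$ on $U$.

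Put $\varepsilon=h/\rho$ and $G(x)=x-F(x)+\varepsilon(x-x^0)$. Then $G$ is Lipschitz and injective, and $G(U)\subset[-3h,3h]^n$.

Where $DF$ exists, it has norm at most $1$ and zero diagonal. Its eigenvalues $\mu_1,\dots,\mu_n$ therefore lie in the closed unit disc and sum to zero. List them by decreasing real part. Then

$$(m+1)\,\mathrm{Re}\,\mu_{m+1}\le n-m-1\le m,$$

and consequently

$$|\det DG|=\prod_j|1+\varepsilon-\mu_j|\ \ge\ \varepsilon^m(m+1)^{m-n}.$$

The area formula [4] says that $\int_U|\det DG|=\mathrm{vol}\,G(U)$ for an injective Lipschitz map. Since $\mathrm{vol}\,G(U)\le(6h)^n$, the lemma follows. $\blacksquare$

Take $\rho$ to be the radius in Lemma 1 plus $h$, and divide these volumes by $\kappa h^n$. This proves (a) except when $2<p<\infty$.

### The upper bound for $2<p<\infty$

Put $q=p-1>1$. Write $a^{[q]}=\mathrm{sgn}(a)|a|^q$ and $Q_j(z)=\sum_{i\le j}z_i^{[q]}$. We shall find that suitably scaled differences of fixed points nearly solve $Q_j=0$. The next lemma shows that such a set has at most half the dimension of the space. The magnification step in its proof follows Furstenberg [5].

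**Lemma 4:** *Let $j\ge1$ and $\sigma>0$, and let $K$ be a sufficiently large power of $2$. Suppose that $X\subset[0,1)^j$ and that $|Q_j(x-x')|\le K^{-p}$ for all $x,x'\in X$. Then $X$ meets at most $K^{\lfloor j/2\rfloor+\sigma}$ of the half-open dyadic cubes of side $1/K$.*

*Proof.* Suppose there are counterexamples with $K\to\infty$, and put $\omega=\lfloor j/2\rfloor+\sigma/2$. Select one point of $X$ in each cube that it meets, and let $\nu$ be the uniform probability measure on these points.

Among dyadic cubes $D$ of side $\ell\ge1/K$, choose one maximizing $\nu(D)/\ell^\omega$. Comparison with the unit cube gives

$$1\le\nu(D)/\ell^{\omega}\le(K\ell)^jK^{-\sigma/2},$$

so $K\ell\to\infty$. Restrict $\nu$ to $D$, normalize it, and magnify $D$ to the unit cube. By maximality, the new measure gives mass at most $t^\omega$ to each dyadic cube of side $t\ge1/(K\ell)$. On differences of points in its support, $|Q_j|\le K^{q-p}=1/K$.

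Let $\mu$ be a weak limit of these measures, with support $H$. Then $Q_j(x-x')=0$ on $H\times H$, and balls of radius $t$ have measure $O(t^\omega)$. In particular, $\mu$ vanishes on smooth manifolds of dimension at most $\lfloor j/2\rfloor$.

Choose a smooth submanifold $M$ of least dimension $d$ containing a nonempty relatively open set $V\subset H$. Since $\mu(V)>0$, we have $d>\lfloor j/2\rfloor$. By minimality and the implicit function theorem:

> If a smooth function vanishes on $V$ near $x\in V$, then its differential at $x$ vanishes on $T_xM$.

Shrink $V$ until each coordinate is either constant on $V$ or constant on no nonempty open subset of $V$. Let $I$ index the coordinates of the second kind. Then $T_xM\subset\mathbb R^I$ for $x\in V$. The level sets of these coordinates are closed and nowhere dense in $V$, so there are $x,x'\in V$ with $x_i\ne x'_i$ for all $i\in I$.

The function $\sum_{i\in I}(y_i-y_i')^{[q]}$ is smooth near $(x,x')$ and vanishes on $V\times V$. Differentiation in $y$ gives $\sum_I|x_i-y_i'|^{q-1}v_i=0$ for all $v\in T_xM$ and all $y'\in V$ near $x'$. Since $q\neq1$, differentiation in $y'$ then gives

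$$\sum_{i\in I}\mathrm{sgn}(x_i-x_i')\,|x_i-x_i'|^{q-2}\,v_iv_i'=0\qquad(v\in T_xM,\ v'\in T_{x'}M).$$

This bilinear form is nondegenerate on $\mathbb R^I$. Hence $2d\le|I|\le j$, a contradiction. $\blacksquare$

For the rest of this subsection, rescale so that $h=1$. Let $X$ be the set of fixed points in complete simplices.

**Lemma 5:** *One can attach to each $x\in X$ a vector $w$ with $\delta\le|w_i|\le2$ for all $i$, in such a way that for $x,x'\in X$ and $z=x-x'$,*

$$
\delta|z|^p+\Big|\sum_i w_iz_i^{[q]}\Big|\ \le\ c\sum_i(|w_i|+|w_i'|)(1+|z_i|)^{q-1}.\tag{2}
$$

*Proof.* The labels of a complete simplex average to zero and differ by at most $2$. So $a_i=E|u_i(s)|$ lies in $(0,2]$. Define $a'_i$ likewise for $x'$. Put $J(z)=(z_i^{[q]})_i$ and

$$W=J(s-s')\cdot(u(s)-u(s')),\qquad W_0=J(z)\cdot(u(s)-u(s')).$$

By (1), $W\ge\delta|s-s'|^p$. Also $EW_0=0$. Since $|s-s'-z|\le2$,

$$E|W-W_0|\le D:=c\sum_i(a_i+a_i')(1+|z_i|)^{q-1}.$$

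Hence $\delta|z|^p\le EW\le D$. Since $W\ge0$, we also get $E|W_0|\le2D$. Averaging first over $s'$ yields $E|J(z)\cdot u(s)|\le2D$.

Let $w=\sum_s\varepsilon_s\lambda_su(s)$, where the $\lambda_s$ are the barycentric coordinates of $x$ and $\varepsilon_s\in[-1,1]$. Then $|w_i|\le a_i$, and $|J(z)\cdot w|\le2D$ for every $x'$.

Choose the $\varepsilon_s$ independently and uniformly. For each $i$, some $\lambda_s|u_i(s)|$ is at least $a_i/(n+1)$. So the event $|w_i|<a_i/(2n(n+1))$ has probability at most $1/(2n)$. A choice avoiding all $n$ events gives (2).

Finally, replace $w_i$ by $\delta$ whenever $|w_i|<\delta$. The sum on the right of (2) does not decrease, and it is now at least $\delta$. The left side increases by at most $2\delta(n+|z|^p)$. So (2) persists with a larger $c$. $\blacksquare$

Fix $\sigma>0$. Choose $K$ as in Lemma 4 for all $j\le n$, and put $\eta=K^{-p}/(3n)$. Divide $X$ into at most $c(1+\log(1/\delta))^n$ classes, so that within a class each $w_i$ has constant sign and varies by a factor of at most $1+\eta$. It suffices to bound the size of one class.

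Let $\bar w$ be the vector of one member. Reflecting and permuting coordinates, we may assume $\bar w_1\ge\dots\ge\bar w_n>0$. Put

$$b_i=(\bar w_i/\bar w_1)^{1/q},\qquad B=\mathrm{diag}(b_i),\qquad Y_i=\max\{1,(b_i^p/\delta)^{1/2}\}.$$

Call a subset of the class a *$Y$-piece*, where $Y\ge1$, if its image under $B$ lies in a half-open cube of side $Y$. For a difference $z$ of two points in a $Y$-piece,

$$\sum_i b_i^q(1+|z_i|)^{q-1}=\sum_i b_i(b_i+b_i|z_i|)^{q-1}\le n(2Y)^{q-1}.$$

With $\zeta=Bz/Y$, inequality (2) therefore gives

$$
|z|\le c\,\delta^{-1/p}Y^{1-2/p},\qquad|\zeta_i|\le c\,(Y_i/Y)^{2/p},\qquad|Q_n(\zeta)|\le c/Y+n\eta.\tag{3}
$$

Let $A\ge K$ be a large constant, and suppose $Y\ge A$. Let $j$ be the number of indices with $AY_i\ge Y$. These are the first $j$ indices. If $A$ is large enough, (3) shows that

- $|\zeta_i|<1/K$ and $|\zeta_i|^q\le\eta$ for $i>j$;
- $|Q_j(\zeta)|\le3n\eta=K^{-p}$.

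Apply Lemma 4 to the first $j$ coordinates. It shows that a $Y$-piece splits into at most $K^{\lfloor j/2\rfloor+\sigma}$ pieces of size $Y/K$. For $j=0$ no splitting is needed.

By Lemma 1 the whole class is a $(c/\delta)$-piece. Split repeatedly until the size falls below $A$. The factors $K^\sigma$ contribute at most $c\,\delta^{-\sigma}$ in all. Since $\lfloor j/2\rfloor$ counts the even indices $i\le j$, each even $i$ contributes a factor $K$ at those steps where $A\le Y\le AY_i$. Its total contribution is at most $KY_i$. The class is thus a union of at most

$$c\,\delta^{-\sigma}\prod_{i\text{ even}}Y_i$$

$A$-pieces.

Define $\beta_i$ by $\min\{1/b_i,\delta^{-1/p}\}=\delta^{-\beta_i/p}$. Then $0=\beta_1\le\dots\le\beta_n\le1$ and $Y_i=\delta^{-(1-\beta_i)/2}$. By the definition of a piece and the first inequality in (3), the simplices of an $A$-piece lie in a box with sides $c\,\delta^{-\beta_i/p}$. By uniformity there are at most $c\prod_i\delta^{-\beta_i/p}$ of them.

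The class therefore has at most $c\,\delta^{-\sigma-\xi}$ members, where

$$\xi=\sum_{i\text{ even}}\frac{1-\beta_i}{2}+\sum_i\frac{\beta_i}{p}.$$

This affine function of $\beta$ is largest at a vector of $j\ge1$ zeros followed by ones, where it equals $\frac12\lfloor j/2\rfloor+(n-j)/p$. The best choice is $j=2$ for $p\le4$ and $j=2m$ for $p\ge4$. Hence $\xi\le\alpha(p)$. As $\sigma$ is arbitrary, it absorbs the number of classes, and (a) is proved.

### The lower bound

We construct a contraction with many complete simplices. Section 5 shows that it can then be made nondegenerate. Since $N(T,\delta)\ge1$, we may assume that $\delta$ is small.

Use linear coordinates $x=(y,t)$. To each coordinate $y_l$ assign an exponent $\gamma_l$ and a coordinate $t_{\nu(l)}$, in one of three ways.

**(A)** For $p<\infty$, let $t=x_n$ and $y=(x_1,\dots,x_{n-1})$, with all $\gamma_l=1/p$.

**(B)** For $2\le p<\infty$, fix $1\le k\le m$. For $l\le k$ let

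$$y_l=(x_{2l-1}+x_{2l})/2,\qquad t_l=(x_{2l-1}-x_{2l})/2,\qquad\gamma_l=1/2,\qquad\nu(l)=l.$$

The remaining $y$ coordinates are $x_{2k+1},\dots,x_n$, with $\gamma_l=1/p$ and $\nu(l)=1$.

**(C)** For $p=\infty$, form $m$ pairs as in (B), but with $\gamma_l=1$. If $n$ is odd, let $x_n$ be a further $t$ coordinate.

Use (A) for $p\le2$, (B) with $k=1$ or $k=m$ for $2<p<\infty$, and (C) for $p=\infty$, so that $\sum\gamma_l=\alpha(p)$.

Given a vector $\tau$ and real functions $\psi_l$ with Lipschitz constant at most $1/(2n)$, define

$$
G_l(y,t)=Ly_l+\delta^{1-\gamma_l}\psi_l(t_{\nu(l)}),\qquad g_0(y,t)=(L\,G(y,t),\ \tau).
$$

We claim that $g_0$ is $L$-Lipschitz, or equivalently that $x\mapsto(G(x),0)$ is nonexpansive. Hölder's inequality gives

$$
La+\delta^{1-1/p}b\le(a^p+b^p)^{1/p}\qquad(a,b\ge0),\tag{4}
$$

which settles (A). Write $\Delta$ for increments. In case (C),

$$|\Delta G_l|\le|\Delta y_l|+|\Delta t_l|=\max\{|\Delta x_{2l-1}|,|\Delta x_{2l}|\}.$$

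In case (B), apply (4) with exponent $2$ to each pair, and with exponent $p$ to the remaining block. The $p$th power of the norm of the increment of $(G,0)$ is at most

$$
\sum_{l\le k}2\Big(\Delta y_l^2+\tfrac12\Delta t_l^2\Big)^{p/2}+\Big(\tfrac12\Delta t_1^2\Big)^{p/2}+\sum_{i>2k}|\Delta x_i|^p
\ \le\ \sum_{l\le k}2(\Delta y_l^2+\Delta t_l^2)^{p/2}+\sum_{i>2k}|\Delta x_i|^p .
$$

This is at most $|\Delta x|^p$, because $2(a^2+b^2)^{p/2}\le|a+b|^p+|a-b|^p$. The claim follows.

Place the origin in the interior of $C$, and let $\theta>0$ be a small constant. Note that $h\le\delta^{\gamma_l}$ for all $l$. We next find at least $c_\theta\,\delta^{-\alpha(p)}$ simplices with the following properties. Only $c_\theta$ depends on $\theta$.

1. At every vertex, $|t|\le ch$ and $|y_l|\le\theta h\delta^{-\gamma_l}+ch$.
2. Each $t_{\nu(l)}$ changes by at least $ch$ along every edge.

If $T$ is oblique, take the $n$-simplices that meet the flat box $\{t=0,\ |y_l|\le\theta h\delta^{-\gamma_l}\}$. This box lies in $C$, and it cannot be covered by fewer than $c_\theta\delta^{-\alpha(p)}$ sets of diameter $h$.

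If $p=2$, put $\rho=\theta h\delta^{-1/2}$, which exceeds $h$ for small $\delta$. At least $c(\rho/h)^n$ simplices meet the ball of radius $\rho$ about the origin. By uniformity their edges have length at least $\kappa h$. For each of them, a random unit vector $e$ satisfies $|e\cdot(s-s')|\ge ch$ on all edges with probability at least $1/2$. Fix an $e$ that works for half of them. Of these, $c(\rho/h)^{n-1}$ meet one slab of thickness $h$ perpendicular to $e$. Rotate $e$ into the last axis, and move the origin along it into that slab.

In either case, order the vertices of each simplex. Sort the simplices according to the values of $t(s_0)/h,\dots,t(s_n)/h$, recorded to within $\theta$. The number of possibilities is bounded in terms of $\theta$. So one class $\mathcal F$ still has $c_\theta\,\delta^{-\alpha(p)}$ members.

Choose $S\in\mathcal F$, with vertices $s_j$ and barycenter $z$. Set

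$$\tau=t(z),\qquad\psi_l\big(t_{\nu(l)}(s_j)\big)=c_0\big(y_l(z)-y_l(s_j)\big).$$

Make $\psi_l$ affine between these $n+1$ arguments and constant beyond them. By property 2, it has the required Lipschitz constant for a small $c_0$ independent of $\theta$. Let $g$ be $g_0$ followed by coordinatewise truncation to a cube of fixed size, centered at the origin and contained in $C$. Then $g:C\to C$ is $L$-Lipschitz.

Let $S'\in\mathcal F$ have vertices $s_j'$. Since $g_0(s_j')=O(\theta+h)$, the truncation does not affect them. Divide the coordinate $y_l$ of $-u(s_j')$ by $c_0L\delta^{1-\gamma_l}$, obtaining

$$c_0^{-1}\Big[\psi_l\big(t_{\nu(l)}(s_j')\big)-\frac{1+L}{L}\,\delta^{\gamma_l}y_l(s_j')\Big].$$

Leave the $t$ coordinates $\tau-t(s_j')$ unchanged. The resulting vector differs from $z-s_j$ by at most $c(\theta+\max_l\delta^{\gamma_l})h$.

By uniformity, the convex hull of the $z-s_j$ contains a ball of radius $ch$ about $0$. So if $\theta$ and then $\delta$ are small enough, every member of $\mathcal F$ is complete. This proves (b).

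## 4. The Algorithm

The algorithm of [3] encloses $C$ in the interior of a simplex $C'$ with vertices $v_0,\dots,v_n$. It extends $T$ to a triangulation $T'$ of $C'$, and extends $f$ to $f'$ by sending each $v_i$ to a point $r\in C$. Let $e$ be the direction of $r-v_0$. For nondegenerate $f$ and almost every $r$, the algorithm follows a polygonal path in

$$Z=\{x\in C':\ x-f'(x)=\lambda e\text{ for some }\lambda\ge0\}$$

from the boundary of $C'$ to a fixed point. We count the $n$-simplices of $T$ that it visits, leaving out the artificial ones in $T'\setminus T$. For Lipschitz maps that need not contract, every algorithm is slow [7]. For contractions, this algorithm behaves as follows.

**Theorem 2:** *Let the norm be Euclidean, let $h\le1$, and put $R=\min\{1/h,\delta^{-1/2}\}$. If $T$ is uniform and $g$ is $L$-Lipschitz with a nondegenerate interpolant, the algorithm visits at most $c\,R^{n-1}/h$ simplices of $T$. If $T$ is Kuhn's triangulation of a cube, then for suitable $g$, $C'$, $T'$ and $r$ it visits at least $c\,R^{n-1}/h$.*

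*Proof.* Take $|e|=1$. Let $\pi$ be the orthogonal projection onto $e^\perp$, and call $e\cdot x$ the height of $x$. If $x,x'\in Z\cap C$ differ in height by at most $h$, then

$$|\pi(x-x')|^2\le|f(x)-f(x')|^2\le L^2E|s-s'|^2\le L^2\big(|\pi(x-x')|^2+3h^2\big).$$

Since $C$ is bounded, this gives $|\pi(x-x')|\le chR$. Each slab of thickness $h$ therefore accounts for at most $cR^{n-1}$ simplices, which proves the upper bound.

For the lower bound let $C=[-1,1]^n$, with grid spacing $1/k$ and $h=\sqrt n/k$. Suppose first that $R$ is large. Increasing $\delta$ to $\max\{\delta,64h^2\}$ shrinks the class of maps and changes $R$ by a bounded factor. So we may assume $R=\delta^{-1/2}\le1/(8h)$.

Let $P_1,\dots,P_n$ be the first $n$ primes, with product $P$. Put $a=(P/P_1,\dots,P/P_n)$ and $e=a/|a|$. Take $r=0$, and choose $C'$ with $v_0$ a negative multiple of $a$.

Let $\chi_j$ equal $(i\bmod P_j)/P_j$ at each integer $i$ and be affine between consecutive integers. Then $|\chi_j'|\ge1/P$. The map

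$$\Phi(x)=\big(0,\chi_1(kx_1),\dots,\chi_{n-1}(kx_{n-1})\big)$$

is affine on each simplex. At a vertex $s$, the integer $k\,a\cdot s$ determines $ks_j$ modulo $P_j$ for every $j$. Hence $\Phi(s)=\psi(k\,a\cdot s)$ for some $\psi:\mathbb R\to[0,1]^n$ that is affine between consecutive integers. With $\rho=\theta hR$, put

$$g_0(x)=\pi\big[L^2x+(1-L^2)\rho\,\psi(k\,a\cdot x)\big].$$

For a small constant $\theta$ we have $\rho\sqrt n\le1/8$, and (4) shows that $g_0$ is $L$-Lipschitz. Let $g$ be $g_0$ followed by the nearest point map onto the ball of radius $1/2$ about $0$ in $e^\perp$.

Let $x\in Z$ have height at most $1/2$. Its height is nonnegative and $\pi x=f'(x)$, so $|x|<1$ and $x$ is interior to $C$. By convexity,

$$|\pi x|^2\le E|g_0(s)|^2\le L^2(|\pi x|^2+h^2)+(1-L^2)n\rho^2.$$

Thus $|\pi x|^2\le1/32$, and so $g=g_0$ at the vertices of any simplex containing $x$. The equation $\pi x=f(x)$ now says that $x-\rho\Phi(x)=\tau a$ for some real $\tau$. In other words, $x$ is the point $\Gamma(\tau)$ defined by

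$$x_1=\tau a_1,\qquad x_{j+1}=\tau a_{j+1}+\rho\,\chi_j(kx_j).$$

Its height lies between $\tau|a|$ and $\tau|a|+1/8$.

Approximate $g$ and $r$ by data to which the algorithm applies (see Section 5). Along a subsequence, the set of simplices visited is constant and the paths converge in the Hausdorff metric to a connected set $Z_0\subset Z$. This set contains a point of height $0$ and a point of height greater than $1$.

Define a function on $Z$ by $\min\{\tau|a|,1/4\}$ at heights up to $1/2$, and by $1/4$ above. It is continuous, and on $Z_0$ it takes both the value $1/4$ and a nonpositive value. So the visited simplices of $T$ cover the arc $\Gamma(\tau)$, $0<\tau|a|<1/4$.

Since $R$ is large, $\rho k\ge2P^2$. Differentiating in $\tau$ gives $x_1'\ge1$ and, inductively,

$$|x_{j+1}'|\ge\frac{\rho k}{P}|x_j'|-P\ge\frac{\rho k}{2P}|x_j'|.$$

The arc therefore has length at least $cR^{n-1}$. Within one simplex it lies on a single line, so each simplex covers length at most $h$. This gives the lower bound.

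If $R$ is bounded, take $g=0$ instead. Then $Z$ is a segment, and the same limit argument gives $c/h$. $\blacksquare$

On the exact curve $x-g(x)=\lambda e$, any two points satisfy $|x-x'|\le\delta^{-1/2}|e\cdot(x-x')|$. That curve has length $O(\delta^{-1/2})$. On a fine grid, interpolation can thus raise the worst-case length to order $\delta^{-(n-1)/2}$.

## 5. Perturbation and Stability

Let $\mathcal D$ be the set of lists of vertex values of $L$-Lipschitz maps $C\to C$. It is convex. It has an interior, since a list close to a constant point interior to $C$ has an $L$-Lipschitz interpolant.

To each $(n-1)$-simplex associate the determinant of its $n$ labels. If none of these vanishes, the interpolant is nondegenerate. Such lists are dense in $\mathcal D$, and a complete simplex stays complete under small changes. This supplies the perturbations used above.

To prove (c), choose interior points of $\mathcal D$ that give $1$ and $N(T,\delta)$ fixed points and at which no determinant vanishes. They exist because the count of a nondegenerate map is unchanged by small perturbations. The determinants are irreducible polynomials, and no two are proportional. So two of them vanish together only on a set of codimension two.

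After a small change of endpoints, the segment joining our two points meets the zero sets finitely often, and one at a time. Whether a simplex is complete depends only on the signs of the determinants of its facets. Each crossing therefore affects at most two simplices. By Eaves's theorem the count is odd on both sides, so it changes by $0$ or $\pm2$. No odd number is skipped, and Theorem 1 is proved.

## 6. Nonexpansive Maps and Extensions

Lemmas 2 and 3 remain valid when $\delta=0$. A uniform triangulation has order $h^{-n}$ simplices. But a nondegenerate interpolant of a nonexpansive map has only $O(h^{-(n-1)})$ fixed points in any norm, and $O(h^{-m})$ in $\ell_\infty$.

On fine, uniform, oblique triangulations these orders are attained, the first in every $\ell_p$ with $p<\infty$. The construction of Section 3 needed only $h\le\delta^{\gamma_l}$, and it produced order $\delta^{-\sum\gamma_l}$ complete simplices. So one may use (A) with $\delta=h^p$ and (C) with $\delta=h$.

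Some condition on the edges is necessary in Theorem 1(b). In Kuhn's triangulation of a coordinate cube, each $n$-simplex has an edge parallel to each axis. For $p=1$ the columns of $Df$ then have norm at most $L$. Hence $f$ is itself a contraction and $N(T,\delta)=1$. A generic rotation of the cube raises this to order $\delta^{-(n-1)}$ when $h\le\delta$.

For $2<p<\infty$ we have determined the exponent, but we do not know whether the factor $\delta^{-\sigma}$ can be removed.
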